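# Sharp Limits on the Gain from Choosing a ϕ-Divergence Confidence Region with Many Scenarios

Claude

*Autonomous unpublished manuscript*

A linear constraint with estimated scenario probabilities can be protected by a ϕ-divergence confidence region. We determine how far the resulting safety margin can be reduced by choosing ϕ after seeing the data and the decision. Suppose there are $m$ scenarios and $N$ observations, with $m$ and $N/m$ large, bounded costs, and a fixed confidence level above one half. To first order, the usual margin is $\sigma\sqrt{m/N}$, where $\sigma$ is the standard deviation of the cost. If the radius attached to each ϕ does not depend on the data, the best choice replaces $\sigma$ by $\sqrt{\sigma^2-W^2}$, where $W$ is the Wasserstein distance from the centered cost to the normal scale mixtures. This quantity is at least $0.6363\ldots$ times $\sigma$, and the constant is sharp. For data-dependent radii we obtain a second exact first-order formula, and the factor can be arbitrarily small. Both limits are attained by families of regions with simultaneous finite-sample coverage. For all $m,N\ge2$ and confidence levels of at least 90%, the Hellinger region is optimal up to an absolute constant among ϕ-divergence regions with data-independent radii.

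*Key words*: robust optimization; ϕ-divergence; confidence regions; normal scale mixtures

## 1. Introduction

Ben-Tal et al. (2013) showed that ϕ-divergences give approximate confidence regions for a probability vector, and that the corresponding robust counterparts are tractable. They left open which ϕ to use. Their §6.1 recommends solving the problem for several divergences and keeping the best objective value, and their §7 asks for a study of the differences in performance.

Classical asymptotics does not settle this question. All fixed smooth divergences agree to first order, but the agreement is not uniform in ϕ. In fact, optimizing over the whole Cressie–Read family with the recommended radii removes all protection (see §2). A meaningful comparison must hold the actual coverage fixed.

We make this comparison over all convex ϕ, measuring a region by the safety margin that it adds to a constraint. The first three findings below concern bounded costs with $m\to\infty$ and $N/m\to\infty$, and they rest on explicit finite-sample bounds.

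- With a data-independent radius for each ϕ, we find the smallest margin to first order for every cost vector (Theorem 1). The saving over the usual margin can approach, but not exceed, $1-0.6363\ldots\approx36.4\%$ (Theorem 2).
- With data-dependent radii, we again find the smallest margin to first order (Theorem 3). The saving can now approach 100%.
- In both cases there are radii under which selecting the best ϕ preserves the confidence level and attains the lower bound. The selection can be built into a convex robust counterpart, which is linear in the second case.
- For any $m,N\ge2$ and any confidence level of at least 90%, no ϕ with a data-independent radius improves on the Hellinger distance by more than an absolute factor (Theorem 4).

The closest earlier optimality result is due to Van Parys et al. (2021). They proved that relative entropy is the best choice when the scenario set is fixed and the error probability decays exponentially in $N$. Our error probability is fixed while the scenario set grows, and the best divergence then depends on the cost. Malloy et al. (2021) constructed multinomial confidence sets of minimum average volume, and Holst (1972) compared goodness-of-fit statistics with many cells by their power. Neither criterion determines a safety margin. Gotoh et al. (2020) computed the small-radius margins of several fixed uncertainty sets. To our knowledge, the optimum over all ϕ at a given coverage has not been determined before.

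Lam (2019), Gupta (2019), and Duchi et al. (2021) obtained smaller regions by protecting particular objectives or constraints without covering the true distribution. Our lower bounds do not apply to such regions. We keep the coverage requirement because a closed convex region protects all linear constraints at once if and only if it contains the true probability vector.

Section 2 defines the margin, and §3 describes the sampling behavior of all ϕ-divergences at once. The main results are in §4, the robust counterparts in §5, and an extremal example in §6. Section 7 discusses limitations and open questions.

## 2. Introduction to Safety Margins

Let $\Delta$ be the probability simplex in $\mathbb R^m$. A ϕ-divergence function is a convex $\phi:(0,\infty)\to\mathbb R$ with $\phi(1)=0$, extended by $\phi(0)=\phi(0+)$. For $p,q\in\Delta$,
$$I_\phi(p,q)=\sum_i q_i\,\phi(p_i/q_i),$$
where a term with $q_i=0$ equals $p_i\phi'(\infty)$, with $\phi'(\infty)=\lim_{t\to\infty}\phi(t)/t$ and $0\cdot\infty=0$. Adding a multiple of $t-1$ to $\phi$ leaves $I_\phi$ unchanged, so we may assume $\phi\ge0$ when convenient.

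Consider the constraint
$$(a+Bp)^Tx\le\beta\quad\text{for all }p\in\Delta\text{ with }I_\phi(p,q)\le\rho. \tag{1}$$
With the cost vector $y=B^Tx$, it reads $a^Tx+q^Ty+M_{\phi,\rho}(q,y)\le\beta$, where
$$M_{\phi,\rho}(q,y)=\sup\{(p-q)^Ty\mid p\in\Delta,\ I_\phi(p,q)\le\rho\}$$
is the *safety margin*. We write $Y=y_I$, where the index $I$ has distribution $q$. Its standard deviation is $\sigma=\sigma(q,y)$, and $\operatorname{osc}(y)=\max_i y_i-\min_i y_i$.

Let $q_N$ be the frequency vector of $N$ independent observations from $p$. A pair $(\phi,\rho)$ is *valid at* $p$ if
$$\mathbb P_p\{I_\phi(p,q_N)\le\rho\}\ge1-\alpha,$$
and *valid* if this holds for every $p\in\Delta$. The pair may depend on $m$, $N$, and $\alpha$. Except in Theorem 4, we assume $N\ge m\ge2$ and $0<\alpha<1/2$, and we put
$$h=\sqrt{m/N},\qquad \Lambda=\log(12m/\alpha),\qquad \varepsilon=3h+3\sqrt{\Lambda/m}.$$
The *many-scenario limit* is $m\to\infty$ and $N/m\to\infty$ with $\alpha$ fixed. In this limit $\varepsilon\to0$.

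**The usual margin.** For $\phi$ twice continuously differentiable near 1 with $\phi''(1)>0$, Ben-Tal et al. (2013) use the asymptotic radius $\rho=\phi''(1)\chi^2_{m-1,1-\alpha}/(2N)$. For any such fixed $\phi$, the many-scenario limit gives, uniformly in $q$ and $y$,
$$M_{\phi,\rho}(q,y)=h\,[\sigma+o(1)\operatorname{osc}(y)]. \tag{2}$$

This is the familiar variance expansion (see, e.g., Duchi et al. 2021). To check uniformity, normalize so that $\phi\ge0$, $\phi''(1)=2$, $q^Ty=0$, and $\operatorname{osc}(y)=1$. Then $\rho=(1+o(1))h^2$, and the conjugate satisfies $\phi^*(s)=s+s^2/4+o(s^2)$. Put $\tau=2h/(\sigma+\sqrt h)$, which tends to zero. Fenchel's inequality bounds the margin by
$$\rho/\tau+(1+o(1))\tau\sigma^2/4\le(1+o(1))h(\sigma+\sqrt h).$$
Conversely, for fixed $0<c<1$, the vector $p_i=q_i(1+c\tau y_i/2)$ is eventually feasible and gives a margin of at least $ch(\sigma-\sqrt h)$.

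**Selection with the usual radii.** All Cressie–Read functions have $\phi''(1)=1$ and hence receive the same radius. For order $\theta>1$ and $q=q_N$, the region forces $p_i=0$ where $q_i=0$, and $\sum_iq_i(p_i/q_i)^\theta\le1+\theta^2\rho$. Thus $p_i\le[N(1+\theta^2\rho)]^{1/\theta}q_i$, and the region shrinks to $\{q\}$ as $\theta\to\infty$. The infimum of the margin over $\theta$ is therefore zero for every sample.

## 3. Sampling Behavior of ϕ-Divergences

### 3.1. Definitions and Tools

For $u\ge0$, define
$$H_u^\pm(p,q)=\sum_i\Big(\pm\frac{p_i-q_i}{h}-uq_i\Big)_+ .$$
A convex $\phi\ge0$ with $\phi(1)=0$ is a mixture of the functions $(\pm(t-1)/h-u)_+$. Consequently,
$$I_\phi(p,q)=\int H_u^+(p,q)\,\nu^+(du)+\int H_u^-(p,q)\,\nu^-(du) \tag{3}$$
for nonnegative measures $\nu^\pm$ on $[0,\infty)$ that do not depend on $p$ and $q$. Terms with $p_i=0$ or $q_i=0$ are covered by monotone convergence. This is a standard representation (Liese and Vajda 2006).

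Let $\Psi$ be the set of convex Lipschitz functions $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$. Put
$$\phi_\psi(t)=\psi((t-1)/h),\qquad L(\psi)=\psi'(\infty)-\psi'(-\infty).$$

For a symmetric integrable random variable $X$, let $g_X(u)=\mathbb E(X-u)_+$. Let $\Gamma_{q,y}(X)$ be the maximum of $\mathbb E[y_IX]$ over all couplings of $X$ with $I\sim q$. Monotone rearrangement and Kantorovich duality (Villani 2009, Theorem 5.10) give
$$\Gamma_{q,y}(X)=\int_0^1F_Y^{-1}(t)F_X^{-1}(t)\,dt=\inf_{b\in\mathbb R^m}\Big\{q^Tb+\mathbb E\max_i(y_iX-b_i)\Big\}, \tag{4}$$
where $F^{-1}$ denotes a quantile function. Adding a constant to all $b_i$ does not change the expression in braces.

Let $Z$ be standard normal, with density $f$ and upper tail $Q$. A *normal scale mixture* is a variable $SZ$ with $S\ge0$ independent of $Z$. Let $\mathcal X$ be the class of those with $\mathbb ES^2\le1$, and define
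$$G(q,y)=\sup_{X\in\mathcal X}\Gamma_{q,y}(X).$$
Each $p\in\Delta$ determines a member $X_p$ of $\mathcal X$, for which $S=(mp_i)^{-1/2}$ with probability $p_i$. We abbreviate
$$g_p(u)=g_{X_p}(u)=\sum_i\mathbb E\big(\sqrt{p_i/m}\,Z-up_i\big)_+ .$$
Note that $s\mapsto\mathbb E(sZ-u)_+$ is nondecreasing on $[0,\infty)$, with slope at most $f(0)<0.4$.

We use three known inequalities.

1. If $\xi_1,\dots,\xi_N$ are i.i.d. with mean zero and variance $v>0$, and $F$ is 1-Lipschitz, then $|\mathbb EF(\sum_j\xi_j)-\mathbb EF(\sqrt{Nv}Z)|\le\mathbb E|\xi_1|^3/v$ (Goldstein 2010).
2. If a function of $N$ independent variables changes by at most $c$ when one variable changes, it deviates from its mean by more than $\tau$ with probability at most $2\exp(-2\tau^2/(Nc^2))$ (McDiarmid 1989).
3. The statistic $D=\sum_iq_{N,i}\log(q_{N,i}/p_i)$ satisfies $\mathbb Ee^{tND}\le(1-t)^{-(m-1)}$ for $0\le t<1$ (Agrawal 2020).

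Markov's inequality with $t=1/2$ shows that, for all $m$ and $N$, with probability at least $1-\alpha/2$,
$$\sum_i(\sqrt{p_i}-\sqrt{q_{N,i}})^2\le D\le\frac{2(m+\log(1/\alpha))}{N}. \tag{5}$$
The first inequality in (5) always holds, by $\log t\le t-1$.

### 3.2. Uniform Approximation and Comparison

**Lemma 1.** *For every $p\in\Delta$, with probability at least $1-\alpha$, the inequalities*
$$|H_u^\pm(p,q_N)-g_p(u)|\le\varepsilon,\qquad |H_u^\pm(p,q_N)-g_{q_N}(u)|\le\varepsilon$$
*hold for both signs and all $u\ge0$.*

**Proof of Lemma 1.** Write $q=q_N$ and $H_u^\pm=H_u^\pm(p,q)$. Scenarios with $p_i=0$ contribute nothing and can be ignored.

We first estimate the mean. For every real $v$,
$$|(v-uq_i)_+-(v-up_i)_+|\le|v|\,|p_i-q_i|/p_i. \tag{6}$$
This is trivial for $v\le0$. For $v>up_i$, the left side is at most $u|p_i-q_i|$. For $0<v\le up_i$, it is at most $v(1-q_i/p_i)_+$.

Apply (6) with $v=\pm(p_i-q_i)/h$. Replacing each $uq_i$ by $up_i$ changes $\mathbb EH_u^\pm$ by at most
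$$\sum_i\frac{\mathbb E(p_i-q_i)^2}{hp_i}\le\frac m{hN}=h.$$
Next replace $\pm(p_i-q_i)/h$ by $\sqrt{p_i(1-p_i)/m}\,Z$. A centered Bernoulli variable has third absolute moment at most its variance, so Goldstein's inequality bounds the total error by $m/(hN)=h$. Dropping the factors $1-p_i$ costs at most $0.4\sum_ip_i/\sqrt m$. Hence
$$|\mathbb EH_u^\pm-g_p(u)|\le2h+0.4/\sqrt m. \tag{7}$$

The function $g_p$ is continuous and nonincreasing, with $g_p(0)\le0.4$. Choose $0=u_0\le\dots\le u_m=1/h$ so that it drops by at most $0.4/m$ between consecutive points. For $u\le1/h$, changing one observation moves two terms of $H_u^\pm$ in opposite directions, each by at most $2/(hN)$. By McDiarmid's inequality, all $H_{u_j}^\pm$ lie within $\sqrt{2\Lambda/m}$ of their means, except with probability at most $4(m+1)e^{-\Lambda}\le\alpha/2$.

Monotonicity in $u$ extends the estimate from the grid to $[0,1/h]$. It also covers $u>1/h$, because $H_u^\pm\ge0$ and $g_p(1/h)\le h\,\mathbb EX_p^2/4\le h/4$. We obtain
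$$\sup_{u\ge0}|H_u^\pm-g_p(u)|\le2.25h+0.8/\sqrt m+\sqrt{2\Lambda/m}. \tag{8}$$

Finally, for $v>0$ the derivative of $v\mapsto\mathbb E(vZ/\sqrt m-uv^2)_+$ is $(f(z)-2zQ(z))/\sqrt m$, where $z=uv\sqrt m$. Since $0\le zQ(z)\le f(z)$, its absolute value is at most $0.4/\sqrt m$. On the event (5), the Cauchy–Schwarz inequality therefore gives
$$|g_p(u)-g_q(u)|\le\frac{0.4}{\sqrt m}\sum_i|\sqrt{p_i}-\sqrt{q_i}|\le0.57h\big(1+\sqrt{\Lambda/m}\big).$$
Because $h\le1$ and $\Lambda\ge1$, this bound and (8) sum to at most $\varepsilon$. Q.E.D.

The next lemma converts these estimates into statements about margins. Part (c) uses the idea behind the comparison of experiments of Blackwell (1953): conditional averaging decreases every divergence.

**Lemma 2.** *Let $X$ be symmetric and integrable, and let $\eta\ge0$.*

*(a) If $H_u^\pm(p,q)\le g_X(u)+\eta$ for both signs and all $u\ge0$, then $I_{\phi_\psi}(p,q)\le\mathbb E\psi(X)+\eta L(\psi)$ for every $\psi\in\Psi$.*

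*(b) If $\min_ib_i=0$, then $\psi(v)=\max_i(y_iv-b_i)$ belongs to $\Psi$, has $L(\psi)=\operatorname{osc}(y)$, and satisfies $M_{\phi_\psi,\rho}(q,y)\le h(q^Tb+\rho)$.*

*(c) Suppose that $H_u^\pm(p^0,q^0)\ge g_X(u)-\eta$ for both signs and all $u\ge0$. Then for every $q\in\Delta$ and $y\in\mathbb R^m$ there is a $p'\in\Delta$ such that $I_\phi(p',q)\le I_\phi(p^0,q^0)$ for every $\phi$, and*
$$(p'-q)^Ty\ge h\,[\Gamma_{q,y}(X)-\eta\operatorname{osc}(y)].$$

**Proof of Lemma 2.** (a) Up to a linear term, $\psi$ is a mixture of the functions $(\pm v-u)_+$, with total mass $L(\psi)$. The linear term contributes to neither side. Integrate the hypothesis and use the symmetry of $X$.

(b) The first two claims are immediate. The $i$th term of $I_{\phi_\psi}(p,q)$ is at least $y_i(p_i-q_i)/h-q_ib_i$, also when $q_i=0$. Summing gives the third.

(c) Let $T=\min\{u\ge0\mid g_X(u)\le\eta\}$. Since $H^-_{1/h}$ vanishes identically, the hypothesis implies $T\le1/h$. Let $X'$ be $X$ clipped to $[-T,T]$. Then
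$$g_{X'}(u)=(g_X(u)-\eta)_+\quad(u\ge0),\qquad \mathbb E|X-X'|\le2\eta.$$
Couple $X$ optimally with $I\sim q$. Put $d_i=\mathbb E[X'\mid I=i]$, with $d_i=0$ if $q_i=0$, and set $p_i'=q_i(1+hd_i)$. We have $p'\in\Delta$ because $|d_i|\le1/h$ and $\mathbb EX'=0$. By Jensen's inequality,
$$H_u^\pm(p',q)=\mathbb E(\pm d_I-u)_+\le g_{X'}(u)\le H_u^\pm(p^0,q^0).$$
Now (3) gives the comparison for every $\phi$.

Moreover, $(p'-q)^Ty=h\,\mathbb E[y_IX']$. Since $X-X'$ has mean zero, we may center $y$ at the midpoint of its range. This yields $|\mathbb E[y_I(X-X')]|\le\eta\operatorname{osc}(y)$. Q.E.D.

## 4. Safety Margin with the Best ϕ-Divergence

### 4.1. Data-Independent Radii

**Theorem 1.** *(a) Let $0\le\delta\le1$, and let $(\phi,\rho)$ be valid at every $p$ with $\min_ip_i\ge\delta/m$. Then, for all $q\in\Delta$ and $y\in\mathbb R^m$,*
$$M_{\phi,\rho}(q,y)\ge h\,[G(q,y)-(2\varepsilon+\sqrt\delta)\operatorname{osc}(y)].$$

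*(b) For $\psi\in\Psi$, put $\rho_\psi=\sup_{X\in\mathcal X}\mathbb E\psi(X)+\varepsilon L(\psi)$. For every $p\in\Delta$,*
$$\mathbb P_p\{I_{\phi_\psi}(p,q_N)\le\rho_\psi\text{ for all }\psi\in\Psi\}\ge1-\alpha.$$
*Moreover, for all $q$ and $y$,*
$$\inf_{\psi\in\Psi}M_{\phi_\psi,\rho_\psi}(q,y)\le h\,[G(q,y)+\varepsilon\operatorname{osc}(y)].$$

Part (a) holds for all valid pairs and all $q$ and $y$, so it also applies when the pair is selected afterward. The parameter $\delta$ shows that the bound is not caused by scenarios that are rarely observed. One may let $\delta\to0$ while the smallest expected count $\delta N/m$ tends to infinity.

**Proof of Theorem 1.** (a) Fix $X=SZ\in\mathcal X$. We construct a true distribution $p^0$ whose sampling errors imitate $X$.

Put $K=\delta^{-1/2}\in[1,\infty]$. Choose $c\in[0,1]$ so that $S'=\max\{\min\{S,K\},c\}$ has $\mathbb ES'^2=1$. Then $S'\le K$ and
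$$\mathbb E(S-S')_+\le\mathbb E(S-K)_+\le\sqrt\delta/4.$$
Let $s(\cdot)$ be the quantile function of $S'$. Split $(0,1)$ into consecutive intervals $J_1,\dots,J_m$ with $\int_{J_i}s^2=1/m$, and let $p_i^0$ be the length of $J_i$. Then $p_i^0>0$ and $p_i^0\ge\delta/m$.

The root mean square of $s$ on $J_i$ is $s_i=(mp_i^0)^{-1/2}$, which is nondecreasing in $i$. Put $a_i=p_i^0s_i=1/(ms_i)$ and $a_{m+1}=0$. We claim that
$$\int_{J_i}(s-s_i)_+\le2(a_i-a_{i+1}).$$
If $a_{i+1}\le a_i/2$, this follows from $\int_{J_i}s\le a_i$. Otherwise $i<m$, and $s\le s_{i+1}$ on $J_i$. The integral is then at most
$$p_i^0(s_{i+1}-s_i)=\frac{a_i}{a_{i+1}}(a_i-a_{i+1}),$$
which proves the claim.

The sum of these integrals is at most $2a_1\le2/\sqrt m$. Therefore, for all $u\ge0$,
$$g_X(u)\le g_{p^0}(u)+0.4\big(2/\sqrt m+\sqrt\delta/4\big)\le g_{p^0}(u)+\varepsilon+\sqrt\delta.$$

Under $p^0$, the coverage event and the event of Lemma 1 each have probability greater than one half. Hence some outcome $q^0$ satisfies both
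$$I_\phi(p^0,q^0)\le\rho\quad\text{and}\quad H_u^\pm(p^0,q^0)\ge g_X(u)-2\varepsilon-\sqrt\delta\quad(u\ge0).$$
Apply Lemma 2(c), and take the supremum over $X\in\mathcal X$.

(b) Simultaneous coverage follows from Lemmas 1 and 2(a), because $X_p\in\mathcal X$. By Lemma 2(b), the bound on the margin follows once we show that
$$\inf_b\Big\{q^Tb+\sup_{X\in\mathcal X}\mathbb E\max_i(y_iX-b_i)\Big\}=G(q,y). \tag{9}$$
The laws of $S\ge0$ with $\mathbb ES^2\le1$ form a convex, weakly compact set. The expectation in (9) is affine in this law. It is also weakly continuous, since its integrand is continuous with linear growth and the second moments are bounded. In $b$ it is convex and continuous. The minimax theorem of Sion (1958) thus allows us to exchange the infimum and the supremum, and (4) gives (9). Q.E.D.

The same proof of (a) applies to an intersection of ϕ-divergence regions with joint coverage $1-\alpha$, because the vector in Lemma 2(c) does not depend on $\phi$.

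To compare $G$ with $\sigma$, define
$$\kappa=\max_z\frac{f(z)}{\sqrt{Q(z)}}=0.6363\ldots.$$
The maximizer $z_*=0.6120\ldots$ solves $f(z)=2zQ(z)$, and $w_*=Q(z_*)\approx0.2703$. The same maximization underlies the 27% rule of Kelley (1939) in psychometrics.

**Theorem 2.** *Let $W$ be the infimum of the quadratic Wasserstein distance between $Y-\mathbb EY$ and a normal scale mixture of finite variance. Then*
$$G(q,y)=\sqrt{\sigma^2-W^2},\qquad \kappa\sigma\le G(q,y)\le\sigma.$$
*If $Y$ is the indicator of an event of probability $0<w\le w_*$, then $G(q,y)=\kappa\sqrt w$. Over all $m$, $q$, and $y$, the constants $\kappa$ and 1 are best possible.*

**Proof of Theorem 2.** Every normal scale mixture of finite variance has the form $cX$, with $c\ge0$, $X\in\mathcal X$, and $\mathbb EX^2=1$. Its squared distance from $Y-\mathbb EY$ is $\sigma^2-2c\,\Gamma_{q,y}(X)+c^2$. Minimizing over $c$ and $X$ gives $W^2=\sigma^2-G^2$.

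For the lower bound, suppose first that $Y$ takes two values. Since members of $\mathcal X$ are symmetric, an affine change reduces this case to an indicator of probability $w\le1/2$.

If $w\le w_*$, let $S=\sqrt{w_*/w}$ with probability $w/w_*$, and $S=0$ otherwise. Realize $Y$ as the indicator of $\{S>0,\ Z>z_*\}$. Then
$$\mathbb E[YSZ]=\sqrt{w/w_*}\,f(z_*)=\kappa\sqrt w\ge\kappa\sigma.$$
If $w_*<w\le1/2$, take $S=1$ and realize $Y$ as the indicator of $\{Z>z\}$, where $0\le z<z_*$. Since $w_*>1/4$,
$$\mathbb E[YZ]=f(z)\ge\kappa\sqrt{w_*}>\kappa/2\ge\kappa\sigma.$$

In general, assume $\sigma>0$. The law of $Y-\mathbb EY$ is a finite mixture of mean-zero laws on at most two points, as one sees by repeatedly pairing positive and negative atoms. Let the components have weights $\lambda_j$ and standard deviations $\sigma_j$, so that $\sum_j\lambda_j\sigma_j^2=\sigma^2$. In component $j$, use the preceding coupling with $S$ multiplied by $\sigma_j/\sigma$. The resulting scale is independent of $Z$ and has second moment 1. Hence $G\ge\sum_j\lambda_j\kappa\sigma_j^2/\sigma=\kappa\sigma$.

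For sharpness, let $s,u>0$ and $z=u/s$. Then
$$\mathbb E(sZ-u)_+=sf(z)-uQ(z)\le\kappa s\sqrt{Q(z)}-uQ(z)\le\frac{\kappa^2s^2}{4u}. \tag{10}$$
An indicator satisfies $YX\le uY+(X-u)_+$, so $G\le uw+\kappa^2/(4u)$. Taking $u=\kappa/(2\sqrt w)$ gives $G\le\kappa\sqrt w$. Thus $G/\sigma=\kappa/\sqrt{1-w}$ for $w\le w_*$, and this tends to $\kappa$ as $w\to0$. Finally, finite discretizations of a normal law make $W/\sigma$ arbitrarily small. Q.E.D.

**Corollary 1.** *Consider the many-scenario limit with $\sigma(q,y)/\operatorname{osc}(y)$ bounded away from zero. The infimum of the margin over all valid pairs, divided by the usual margin (2), equals*
$$\sqrt{1-W^2/\sigma^2}+o(1)\ \ge\ \kappa-o(1).$$

**Proof of Corollary 1.** Combine (2), Theorem 1 with $\delta=0$, and Theorem 2. Q.E.D.

In this regime, tuning ϕ reduces the margin by no more than multiplying the sample size by $1/\kappa^2\approx2.47$ would. It gains little when the centered cost is close to a normal scale mixture, such as a normal or Laplace law.

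### 4.2. Data-Dependent Radii

The distribution $p^0$ in Theorem 1 may look quite different from the observed frequencies. A radius that depends on the data can exploit this. Put
$$\widehat G(y)=\Gamma_{q_N,y}(X_{q_N})\le G(q_N,y).$$
Expectations involving $X_{q_N}$ are taken with the sample held fixed.

**Theorem 3.** *For every $p\in\Delta$, with probability at least $1-\alpha$, both of the following hold.*

*(a) Every pair $(\phi,\rho)$ with $I_\phi(p,q_N)\le\rho$, however it was chosen, satisfies*
$$M_{\phi,\rho}(q_N,y)\ge h\,[\widehat G(y)-\varepsilon\operatorname{osc}(y)]\quad\text{for all }y.$$

*(b) With $\hat\rho_\psi=\mathbb E\psi(X_{q_N})+\varepsilon L(\psi)$, we have $I_{\phi_\psi}(p,q_N)\le\hat\rho_\psi$ for all $\psi\in\Psi$, and*
$$\inf_{\psi\in\Psi}M_{\phi_\psi,\hat\rho_\psi}(q_N,y)\le h\,[\widehat G(y)+\varepsilon\operatorname{osc}(y)]\quad\text{for all }y.$$

**Proof of Theorem 3.** Work on the event of Lemma 1, and take $X=X_{q_N}$ and $\eta=\varepsilon$. Part (a) is Lemma 2(c) with $p^0=p$ and $q^0=q=q_N$. Part (b) follows from Lemma 2(a), Lemma 2(b), and (4). Q.E.D.

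Part (a) applies even to a modeler who knows $p$ and selects the best ϕ-divergence region around $q_N$ that contains it. The rule in part (b) matches this modeler to first order.

### 4.3. Arbitrary Sample Sizes

The preceding estimates say little when $m$ or $N/m$ is small, or when $\sigma$ is much smaller than $\operatorname{osc}(y)$. With data-independent radii, the gain remains bounded in those cases too. The proof is in the appendix, and its constant is not optimized.

**Theorem 4.** *Let $m,N\ge2$, $0<\alpha\le1/10$, and $r=(m+\log(1/\alpha))/N$. Let $\phi_H(t)=(\sqrt t-1)^2$. The pair $(\phi_H,2r)$ is valid, and every valid pair $(\phi,\rho)$ satisfies*
$$M_{\phi_H,2r}(q,y)\le16000\,M_{\phi,\rho}(q,y)\quad\text{for all }q\in\Delta,\ y\in\mathbb R^m.$$

By (5), the same conclusion holds for the Burg entropy region of radius $2r$.

## 5. Tractability of the Robust Counterparts

The margins in Theorems 1(b) and 3(b) can be imposed without an outer search over ϕ. In this section, $q=q_N$ and $y=B^Tx$.

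For data-independent radii, consider the following system in $(x,b,\lambda)$:
$$\begin{cases}a^Tx+q^Ty+h\,[q^Tb+\lambda+\varepsilon\operatorname{osc}(y)]\le\beta,\\ \mathbb E\max_i(sy_iZ-b_i)\le\lambda s^2,\quad\forall s\ge0,\\ \lambda\ge0.\end{cases} \tag{11}$$
It is jointly convex, and its infinite family of constraints has a single scalar index.

For data-dependent radii, put $v_j=N\int_{(j-1)/N}^{j/N}F_{X_q}^{-1}(t)\,dt$ for $j=1,\dots,N$. Consider the following system in $(x,b,c)$:
$$\begin{cases}a^Tx+q^Ty+h\,\big[q^Tb+\frac1N\sum_jc_j+\varepsilon\operatorname{osc}(y)\big]\le\beta,\\ b_i+c_j\ge v_jy_i,\quad\forall i,j.\end{cases} \tag{12}$$
It becomes linear after adding two variables that bound the $y_i$ from above and below. Its form is that of the distortion-based counterparts of Bertsimas and Brown (2009), with weights now determined by Theorem 3.

**Corollary 2.** *For fixed $x$, the infimum of the bracketed expression under the remaining constraints is $G(q,y)+\varepsilon\operatorname{osc}(y)$ in (11) and $\widehat G(y)+\varepsilon\operatorname{osc}(y)$ in (12). With probability at least $1-\alpha$, every solution of either system satisfies $(a+Bp)^Tx\le\beta$ for the true $p$.*

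**Proof of Corollary 2.** Let $F(s)=\mathbb E\max_i(sy_iZ-b_i)$. Lagrange duality for the strictly feasible constraint $\mathbb ES^2\le1$ gives
$$\sup_{\mathbb ES^2\le1}\mathbb EF(S)=\inf_{\lambda\ge0}\Big\{\lambda+\sup_{s\ge0}(F(s)-\lambda s^2)\Big\}.$$
Substitute this in (9), and absorb the inner supremum by adding a constant to all $b_i$. This proves the claim for (11).

The function $F_Y^{-1}$ is constant on each interval $((j-1)/N,j/N)$. By (4), $\widehat G(y)$ is therefore the value of the transportation problem with marginals $q$ and $(1/N,\dots,1/N)$ and profits $y_iv_j$. Its linear programming dual appears in (12). The probability statement follows from Theorem 3(b) and $\widehat G\le G$. Q.E.D.

## 6. Example: Bounding the Probability of an Event

Let $y$ indicate a set of scenarios, such as those in which a newsvendor runs out of stock. Let $w=q_N^Ty\in(0,w_*]$ be its observed frequency. The usual margin is $h\sqrt{w(1-w)}$ to first order.

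Take $\psi(v)=(v-u)_+$. By (10) and Theorem 1(b), the polyhedral regions
$$\Big\{p\in\Delta\ \Big|\ \sum_i\big(p_i-(1+hu)q_{N,i}\big)_+\le h\Big(\frac{\kappa^2}{4u}+\varepsilon\Big)\Big\},\qquad u>0,$$
contain the true vector simultaneously with probability at least $1-\alpha$. We may therefore choose $u=\kappa/(2\sqrt w)$ after seeing the data. The margin is then at most $h(\kappa\sqrt w+\varepsilon)$, which is optimal to first order by Theorems 1 and 2.

Now allow data-dependent radii, and suppose that the true distribution is uniform, so that $X_p=Z$. Let $Q(z)=w$. On the event of Lemma 1, $|g_{q_N}-g_Z|\le2\varepsilon$. For an indicator with $w\le1/2$, (4) reduces to $\min_{u\ge0}\{uw+g_X(u)\}$. Hence $|\widehat G(y)-f(z)|\le2\varepsilon$. Since $f(z)\sim w\sqrt{2\log(1/w)}$ as $w\to0$, the ratio to the usual margin can be arbitrarily small.

**Table 1. Smallest Margin as a Fraction of the Usual Margin in the Many-Scenario Limit**

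| Frequency $w$ | Data-independent radii | Data-dependent radii, uniform $p$ |
|---|---|---|
| 0.25 | 0.735 | 0.734 |
| 0.10 | 0.671 | 0.585 |
| 0.01 | 0.640 | 0.268 |
| $w\to0$, after the limit | 0.636 | 0 |

## 7. Concluding Remarks

With many scenarios and many observations per scenario, selecting the best ϕ-divergence can be made statistically valid at no first-order cost. Its benefit is described by $G$ for data-independent radii and by $\widehat G$ for data-dependent ones.

The error term $\varepsilon$ is conservative, so the certified regions improve on the usual ones only when both $m$ and $N/m$ are very large. Sharper calibration would be needed at moderate sizes. We have also not determined the exact limit when $N/m$ stays bounded, or the best constant in Theorem 4. Finally, our results concern the multinomial model. The best choice of ϕ under the parametric information considered by Ben-Tal et al. (2013, §3.2) remains open.

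## Appendix. Proof of Theorem 4

Validity of $(\phi_H,2r)$ follows from (5). Let $(\phi,\rho)$ be valid, with $\phi\ge0$. Put $A=\log(1/\alpha)$ and $\bar r=\min\{r,1\}$.

Give $j\le m-1$ scenarios probability $b$ each, and put the remaining mass on scenario $m$. Suppose that each of the $j$ scenarios contributes at least $v$ to $I_\phi(p,q_N)$ with probability at least $\gamma$. Validity has two consequences.

- (i) If $j=1$ and $\gamma>\alpha$, then $\rho\ge v$.
- (ii) If $\gamma\ge1/5$, then $\rho\ge jv/10$. Indeed, the fraction of contributing scenarios has mean at least $1/5$, so it is at least $1/10$ with probability at least $1/9>\alpha$.

**Values near 1.** Let $0<|u|\le1/4$, let $1\le\ell\le N/2$ be an integer, and take $b=(1+u)\ell/N$. Consider the event that a scenario's count is at most $\ell$ if $u>0$, or at least $\ell$ if $u<0$. On this event it contributes at least $v=(\ell/N)\phi(1+u)$, because $s\mapsto s\phi(b/s)$ is convex, nonnegative, and zero at $b$.

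Under the binomial law with success probability $\ell/N$, the event has probability at least $1/2$, since an integer binomial mean is a median (Kaas and Buhrman 1980). A change of measure and the Cauchy–Schwarz inequality show that its probability under $b$ is at least
$$\frac14\Big(1+\frac{(b-\ell/N)^2}{b(1-b)}\Big)^{-N}\ge\frac14e^{-3u^2\ell}.$$

For $\ell=\lfloor\min\{A/(16u^2),N/2\}\rfloor$, this is at least $\alpha^{3/16}/4>\alpha$. Hence (i) gives
$$\rho\ge\phi(1+u)\min\Big\{\frac A{32Nu^2},\frac14\Big\}.$$
For $\ell=\lfloor\min\{1/(16u^2),N/2\}\rfloor$, it exceeds $1/5$. With $j=\min\{m-1,\lfloor N/(2\ell)\rfloor\}$, (ii) gives
$$\rho\ge\phi(1+u)\min\Big\{\frac m{640Nu^2},\frac1{40}\Big\}.$$
Since $\max\{m,A\}\ge Nr/2$, we obtain
$$\phi(1+u)\le\rho\,(40+1280u^2/\bar r),\qquad|u|\le1/4. \tag{13}$$

**The slope at infinity.** An unobserved scenario contributes $b\phi'(\infty)$. For $b\le1/2$, this occurs with probability $(1-b)^N\ge e^{-2bN}$. Apply (i) with $b=\min\{A/(4N),1/2\}$, and (ii) with $j=m-1$ and $b=1/(2\max\{m,N\})$. Together they give
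$$\phi'(\infty)\le80\rho/\bar r. \tag{14}$$

**Comparison of the regions.** For $u>0$ we have $\phi(1+u)\le u\phi'(\infty)$. Thus (13) and (14) imply
$$\phi(1+u)\le\rho\,\big(40+1280\min\{u^2,|u|\}/\bar r\big),\qquad u\ge-1/4.$$
For $t\ge0$ and $u=(t-1)/4$, we have $\min\{u^2,|u|\}\le\frac32(\sqrt t-1)^2$.

Now let $I_{\phi_H}(p,q)\le2r$. This divergence never exceeds 2, so it is at most $2\bar r$. Summing over the scenarios, and using (14) where $q_i=0$, we find
$$I_\phi\big(q+(p-q)/4,\ q\big)\le\rho\,\big(40+1920\,I_{\phi_H}(p,q)/\bar r\big)\le3880\rho.$$
By convexity, $I_\phi(q+(p-q)/16000,\ q)\le\rho$, which proves the inequality between the margins. Q.E.D.
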